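\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[ruled,section]{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\lcm}{\operatorname{lcm}}

\begin{document}
\title{A short analysis of the introspective algorithm\\ for the integer determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dumas and Urba\'nska gave a Monte Carlo algorithm for the determinant of an
$n\times n$ integer matrix $A$ which interleaves system solving with Chinese
remaindering. Their main theorem bounds its expected complexity on random dense
matrices by
$O\big(n^\omega\log(1/\epsilon)+n^3\log^2(n\|A\|)\sqrt{\log n}\big)$.
Here $\epsilon$ is the error probability, elimination modulo a word-size prime
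costs $O(n^\omega)$, and ``expected'' refers to inputs with no more nontrivial
invariant factors than the bound on their expected number. We give a short
proof. The divisor of $\det A$ found by the algorithm is the denominator of a
multilinear form, and its size can be controlled through a single linear
congruence. With two small changes (a threshold of about $2\sqrt{\log_2 n}$,
and remaindering that continues during the fallback), the bound also holds for
the true average over matrices with independent entries uniform in an interval
containing $0$, where $\|A\|$ is read as the size of the interval.
\end{abstract}

\section{Introduction}

Two classical methods compute the determinant of an integer matrix $A$ while
avoiding coefficient growth. The first computes it modulo many primes and
applies Chinese remaindering. The number of primes is proportional to the
length of the answer, which can be of order $n\log(n\|A\|)$, where $\|A\|$ is the
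largest absolute value of an entry. The second solves a random system $Ax=b$ by
$p$-adic lifting \cite{Dixon}. If $s_1\mid s_2\mid\dots\mid s_n$ are the
invariant factors of $A$, the denominator of $x$ is usually close to $s_n$
\cite{Pan}.

Abbott, Bronstein and Mulders \cite{ABM} combined the two, leaving only the
cofactor of this denominator to the remaindering. Eberly, Giesbrecht and
Villard \cite{EGV} showed that for a random matrix the expectation of
\[
\nu(A)=\#\{i: s_i\neq 1\}
\]
is $O(\log n)$. Saunders and Wan \cite{SW} obtained $s_{n-1}$ as a ``bonus''
from two solvings. Dumas and Urba\'nska \cite{DU} extended the bonus to the
product of the last $k$ factors, and lowered the bound on $\E\nu$ to
$O(\sqrt{\log n})$. Their main result \cite[Thm.~4.2]{DU} is that the resulting
algorithm has expected complexity
\begin{equation}\label{eq:main}
O\big(n^\omega\log(1/\epsilon)+n^3\log^2(n\|A\|)\sqrt{\log n}\big)
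\end{equation}
on random dense matrices. Here $\omega\le3$ is the exponent of the matrix
multiplication in use, and an elimination modulo a word-size prime is charged
$O(n^\omega)$.

The word ``expected'' has a special meaning in \cite{DU}. One bounds the
expected number of invariant factors and the expected size of the missing
cofactor, and inserts these bounds into the running time. This need not bound
the average, since rare events trigger a more expensive fallback algorithm. We
treat both notions.

With fast matrix multiplication, better worst case bounds are known
\cite{KV,Storjohann}. The point of \eqref{eq:main} is that it holds with
$\omega=3$. In that setting the Smith form algorithm of \cite{BLS}, which works
for all nonsingular inputs, has $\log^2 n$ in place of $\sqrt{\log n}$. Nguyen and
Wood \cite{NW} determined the limiting probability that $\nu\le1$ for entries of
polynomial size, by much deeper methods. Our proof uses none of these results.

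In this paper we derive \eqref{eq:main} from two elementary lemmas. In
section~\ref{sec:number} we bound $\nu$ by listing the rows that fail to raise
the rank. The restriction to primes dividing a nonzero minor comes from
\cite{EGV} and is also used in \cite{DU,NP,NW}. One union bound replaces the
inductions on the rank in \cite{DU}, and yields the same explicit bound on
$\E\nu$.

The main simplification is in section~\ref{sec:bonus}. In \cite{DU} the bonus is
studied through Smith forms of perturbed inverses and an estimate for the
probability that $p^l$ divides a random determinant. That estimate occupies
most of an appendix and needs separate cases for $p=2,3$. We observe that the
bonus is the denominator of $\det(RA^{-1}B)$, which is linear in each row of $R$
and each column of $B$. We substitute these vectors one at a time and follow the
content of the polynomial. B\"unz and Fisch \cite{BF} used this device for their
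Schwartz--Zippel lemma modulo composite numbers. We need only a first moment
version, which we prove. Our bound on the lost bits is weaker than the $O(1)$
that \cite{DU} gives for two repetitions, but \eqref{eq:main} does not need more.

Section~\ref{sec:algorithm} proves \eqref{eq:main} in the sense of \cite{DU}. It
also proves it for the true average, provided that the threshold on the number of
solvings is about $2\sqrt{\log_2 n}$ and the remaindering runs on during the
fallback.

\section{Basic Procedures}

Logarithms are to base $2$ unless indicated. Throughout, $n\ge2$, $L\ge2$ and
$\|A\|<L$. We put
\[
H=(nL)^n,\qquad N=\lceil\log(2H)\rceil,\qquad T=n^3\log^2(nL).
\]
Every minor of $A$ is at most $H$ in absolute value. Note that $nN^2=O(T)$ and
$\log N=O(\log(nL))$. As in \cite{DU}, an elimination modulo a prime of
$O(\log N)$ bits is charged $O(n^\omega)$, with $2<\omega\le3$. Everything else is
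counted in bit operations with classical arithmetic.

\subsection{Chinese remaindering with early termination}

We recall this standard procedure (see \cite{DSV,DU}), called CRA below. Primes
$p_1,p_2,\dots$ are drawn uniformly without replacement from the first $3N$
primes greater than $N$, and $\det A$ is computed modulo each of them. Given a
positive divisor $K$ of $\det A$ (with $K=1$ if $\det A=0$), let $r_t$ be the
integer of least absolute value such that
\[
Kr_t\equiv\det A\pmod{p_1\cdots p_t},\qquad r_0=0 .
\]
The loop returns $Kr_t$ as soon as $r_t=\dots=r_{t+m}$, where $m\ge1$ is a
parameter. It also stops when the product of the primes exceeds $2H$, since
$\det A$ is then known. So it uses at most $N$ primes, whose product has $O(N)$
bits. Finding the primes and reducing $A$ cost $O(T)$ in all. Computing the $r_t$
costs $O(N^2)$ for each value of $K$.

\begin{lemma}\label{lem:cra}
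Fix $A$ and $K$.
\begin{enumerate}[(i)]
\item The probability that $r_t=\dots=r_{t+m}$ and $Kr_t\ne\det A$ for some
$t\le N-m$ is at most $N2^{-m}$.
\item If $c=|\det A|/K\neq0$, the loop stops within $\tau+m$ primes, where
$\E\tau\le2+2\log(2c)/\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero integer $z$ with $|z|\le2H$ has at most $N$ prime divisors, and at least
$2N$ primes are available at each draw. So if $z$ is determined by the earlier
draws, the next prime divides it with probability at most $1/2$.

For (i), minimality gives $|Kr_t|\le|\det A|$. Take $z=\det A-Kr_t$. It must be
divisible by $p_{t+1},\dots,p_{t+m}$, and there are at most $N$ values of $t$.

For (ii), $r_t=\det A/K$ as soon as more than $\log(2c)/\log N$ of the primes
drawn do not divide $K$. Let $\tau$ be the number of draws this takes, capped at
$N$, and take $z=K$.
\end{proof}

\subsection{System solving}

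We use the following bound for $p$-adic lifting \cite{Dixon,MS}. Given a prime of
$O(\log N)$ bits that does not divide $\det A$, and an integer vector $b$ with
entries of $O(\log N)$ bits, one can compute $A^{-1}b$ in $O(T)$ bit operations.
The result is an integer vector with a common denominator, all of $O(N)$ bits.

\section{The product of the last invariant factors}

\subsection{How many factors are nontrivial}\label{sec:number}

Call $A$ \emph{random dense} if its entries are independent and uniform on a set
of $L$ consecutive integers containing $0$. The model of \cite{DU} is a case of
this, with $L=\lambda+1$. Zero invariant factors are counted in $\nu$. Let $G_j$ be
the event that the first $n-j+1$ rows of $A$ are linearly independent over $\Q$.

\begin{theorem}\label{thm:tail}
If $A$ is random dense and $4\le j\le n$, then
\[
\PP(\nu\ge j\text{ and }G_j)\le
2\,(2/3)^{j(j-3)}+n^2(1+\log_Ln)\,L^{-(j-1)^2}.
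\]
\end{theorem}

\begin{theorem}\label{thm:mean}
If $A$ is random dense, then $\E\nu\le\big\lceil\sqrt{2\log_Ln}\,\big\rceil+3$.
\end{theorem}

The second statement implies \cite[Thm.~3.2]{DU}. To prepare the proofs, consider
an $n\times n$ matrix over a field whose entries are independent and take any
given value with probability at most $\beta<1$. A row lies in a fixed subspace of
codimension $c$ with probability at most $\beta^c$, because $n-c$ suitable
coordinates determine the others. This observation is due to Odlyzko
\cite{Odlyzko}. Call a row \emph{redundant} if it lies in the span of the
preceding rows. The corank is the number of redundant rows.

\begin{lemma}\label{lem:rows}
Condition on the first $t\ge0$ rows, and suppose that exactly $e\le j$ of them are
redundant. Then the corank is at least $j$ with probability at most
$\big(\beta^j/(1-\beta)\big)^{j-e}$.
\end{lemma}

\begin{proof}
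Let $i_1<\dots<i_j$ be the first $j$ redundant rows. The rows before $i_a$ span a
subspace of codimension $c_a=n-i_a+a$. Since $j-a$ of the listed rows come after
$i_a$, we have $c_a\ge j$. The numbers $c_{e+1},\dots,c_j$ determine the positions
$i_{e+1},\dots,i_j$. Revealing the rows in order, we see that a given list occurs
with probability at most $\beta^{c_{e+1}+\dots+c_j}$. Now sum over all $c_a\ge j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
If $\nu\ge j$, some prime $p$ divides $s_{n-j+1}$, so $A$ has corank at least $j$
modulo $p$.

For $p<L$ we may take $\beta=2/(p+1)$, because
$\lceil L/p\rceil/L\le(L+p-1)/(pL)\le2/(p+1)$. As $\beta\le2/3$, we have
$1/(1-\beta)\le3\le\beta^{-3}$. Lemma~\ref{lem:rows} with $t=e=0$ therefore gives
the bound $\beta^{j(j-3)}$. Since $j(j-3)\ge4$, the sum over these primes is at
most
\[
(2/3)^{j(j-3)}\sum_p\Big(\frac3{p+1}\Big)^4
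\le(2/3)^{j(j-3)}\big(1+(3/2)^4(\zeta(4)-1)\big)\le2\,(2/3)^{j(j-3)}.
\]

For $p\ge L$ we may take $\beta=1/L$. Let $t\le n-j+1$ be the first redundant row
modulo $p$. On $G_j$ the first $t$ rows have a nonzero $t\times t$ minor, and $p$
divides it. Thus, once $t$ and the first $t$ rows are fixed, there are at most
$\log_LH=n(1+\log_Ln)$ candidates for $p$. For each of them, Lemma~\ref{lem:rows}
with $e=1$ gives the conditional bound
$\big(L^{-j}/(1-1/L)\big)^{j-1}\le L^{-(j-1)^2}$. There are at most $n$ values
of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Let $h=\lceil\sqrt{2\log_Ln}\,\rceil\ge1$. Since
$\E\nu\le h+2+\sum_{j\ge h+3}\PP(\nu\ge j)$, it suffices to bound the last sum by
$1$. Considering the first redundant row over $\Q$, we see that $G_j$ fails with
probability at most $\sum_{c\ge j}L^{-c}\le2^{1-j}$. These probabilities contribute
at most $1/4$. The first term of Theorem~\ref{thm:tail} contributes at most
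$2(2/3)^4/(1-(2/3)^6)<1/2$. For the second term, use $n^2\le L^{h^2}$ and
$1+\log_Ln\le1+h^2/2\le2^h$. It contributes at most
$2^h\sum_{i\ge h+2}2^{h^2-i^2}\le2^{-3h-3}<1/4$.
\end{proof}

\subsection{The bonus as a denominator}\label{sec:bonus}

Let $A$ be any nonsingular integer matrix. Put $\pi_k=s_n\cdots s_{n-k+1}$ and
$d_k=s_1\cdots s_k$, with $\pi_0=d_0=1$. Then $d_k$ is the gcd of the $k\times k$
minors of $A$, and $|\det A|=d_{n-k}\pi_k$.

Take an $n\times k$ integer matrix $B$ and a $k\times n$ integer matrix $R$, where
$1\le k\le n$. In \cite{DU} the solution of $AX=B$ is written as $X=Y/s$ with $Y$
integral, and $\pi_k$ is approximated by $s^k/\gcd(\det(RY),s^k)$. This number is
simply
\[
\tilde\pi_k=\text{the denominator of }\det(RA^{-1}B)\text{ in lowest terms}.
\]

\begin{theorem}\label{thm:bonus}
The integer $\tilde\pi_k$ divides $\pi_k$. If the entries of $B$ and $R$ are
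independent and uniform on $S\ge\log|\det A|$ consecutive integers, then
\[
\E\log(\pi_k/\tilde\pi_k)\le2k\,(2\log S+1).
\]
\end{theorem}

The proof rests on the next lemma. The \emph{content} of an integer polynomial is
the gcd of its coefficients.

\begin{lemma}\label{lem:content}
Let $F(x_1,\dots,x_r)$ be an integer polynomial which is linear in each of the
vectors $x_1,\dots,x_r$, and whose content $g_0$ divides the positive integer $D$.
If the entries of the $x_t$ are independent and uniform on $S\ge\log D$
consecutive integers, then
\[
\E\log\big(\gcd(D,F(x_1,\dots,x_r))/g_0\big)\le r\,(2\log S+1).
\]
\end{lemma}

\begin{proof}
Let $F_t$ be the polynomial left after substituting $x_1,\dots,x_t$, and let $g_t$
be the gcd of $D$ and the coefficients of $F_t$. Then
$g_0\mid g_1\mid\dots\mid g_r=\gcd(D,F(x_1,\dots,x_r))$. So it suffices to show
that $\E\log(g_t/g_{t-1})\le2\log S+1$ for fixed $x_1,\dots,x_{t-1}$.

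Only divisors of $D/g_{t-1}$ can divide $g_t/g_{t-1}$. Let $q$ be such a divisor
which is a power of a prime $p$, with $q>1$. Since $pg_{t-1}$ divides $D$, some
coefficient of $F_{t-1}$ is not divisible by $pg_{t-1}$. Hence some coefficient of
$F_t$ has the form $g_{t-1}\,(a\cdot x_t)$, where $a$ is a fixed integer vector that
is nonzero modulo $p$. If $q$ divides $g_t/g_{t-1}$, then
$a\cdot x_t\equiv0\pmod q$. This congruence determines one entry of $x_t$ modulo
$q$ from the others, so its probability is at most $\lceil S/q\rceil/S$.

The logarithm of a positive integer is the sum of $\log p$ over the prime powers
$q$ dividing it. For $q\le S$ we have $\lceil S/q\rceil\le2\lfloor S/q\rfloor$.
Therefore
\[
\E\log\frac{g_t}{g_{t-1}}
\le\frac2S\sum_{q\le S}\Big\lfloor\frac Sq\Big\rfloor\log p
+\frac1S\sum_{q\mid D}\log p
=\frac{2\log S!}{S}+\frac{\log D}{S}\le2\log S+1.\qedhere
\]
\end{proof}

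\begin{proof}[Proof of Theorem \ref{thm:bonus}]
Put $F=\det A\cdot\det(RA^{-1}B)$. The Cauchy--Binet formula and Jacobi's formula
for the minors of an inverse give
\[
F=\sum_{|I|=|J|=k}\pm\det(A_{J^c,I^c})\,\det(R_{*,I})\,\det(B_{J,*}).
\]
Different pairs $(I,J)$ contribute different monomials in the entries of $R$ and
$B$. So $F$ is an integer polynomial of content $d_{n-k}$. It is linear in each of
the $k$ rows of $R$ and the $k$ columns of $B$. The denominator of $F/\det A$ is
$|\det A|/\gcd(\det A,F)$, whence
\[
\pi_k/\tilde\pi_k=\gcd(\det A,F)/d_{n-k}.
\]
This is an integer, and Lemma~\ref{lem:content} applies with $D=|\det A|$ and
$r=2k$.
\end{proof}

\section{The Introspective Algorithm}\label{sec:algorithm}

The algorithm keeps a divisor $K$ of $\det A$, which it enlarges in stages. A
\emph{stage of order $i$} solves one new system, computes a denominator
$\tilde\pi_i$ from $i$ solved systems, and replaces $K$ by $\lcm(K,\tilde\pi_i)$.
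It then gives the CRA as much time as one solving, which we express as
$u=\lceil T/n^\omega\rceil$ further primes. Residues are kept when $K$ changes, and
the $r_t$ are recomputed from them. Algorithm~\ref{alg:det} halts as soon as the
CRA returns a value.

\begin{algorithm}[ht]
\caption{Determinant with extended bonus, after \cite{DU}}\label{alg:det}
\textbf{Input:} $A$, an error bound $0<\epsilon<1$, and an integer threshold
$\kappa$ with $1\le\kappa\le\min(n,\,2\sqrt{\log n}+4)$.

\textbf{Parameters:} $m=\lceil\log(4N^2/\epsilon)\rceil$ and an integer $S$ with
$N\le S\le N^9$. Random entries are independent and uniform in $\{0,\dots,S-1\}$.
\begin{enumerate}
\item Set $K=1$ and run the CRA for $m$ primes.
\item For $i=1,\dots,\kappa$, draw a vector $b_i$ and an $i\times n$ matrix $R_i$,
and perform a stage with $B=[b_1,\dots,b_i]$ and $R=R_i$. This loop may be left
after any stage that does not change $K$.
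\item Optionally, perform up to $2\kappa$ further stages of order at most
$\kappa$. Then run the CRA until at least $m+\kappa u$ primes have been drawn in
all.
\item Run any deterministic or Las Vegas determinant algorithm, sharing the time
equally with the CRA. Return the first answer.
\end{enumerate}
The choices left open in steps 2 and 3 may follow any rule that does not depend
on the primes drawn.
\end{algorithm}

\subsection{Thresholds and the original formulation}\label{sec:threshold}

The options are included so as to cover the control flow of
\cite[Alg.~4.1]{DU}. Its first pass is step~2, with an exit when $K$ stops
changing, and its later passes with new right-hand sides are step~3. We read its
pseudocode as the text of \cite{DU} does: there are at most $2i_{max}$ stages, and
the exponent in the formula for $\tilde\pi_i$ is $i$. Its first stage uses the
common denominator of $A^{-1}b_1$. This is a multiple of our $\tilde\pi_1$ and a
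divisor of $\pi_1$, so the estimates below apply to it too. Its threshold
$\kappa=i_{max}=\lceil\sqrt{2\log_\lambda n}\,\rceil+3$ (capped at $n$) and its
choice $S=13\kappa^3\lceil\log H\rceil^4$ are both admissible.

There are two adjustments. We fix the pool of primes and take $m$ large enough to
pay for the repeated termination tests. We also let the CRA continue in step~4.
This at most doubles the cost of that step, and it is needed only for the bounds
on the total cost, which include runs that reach the fallback.

\subsection{Correctness and complexity}

If step~1 does not halt, some residue is nonzero. Then $A$ is nonsingular and we
have a prime for the lifting. The values that $K$ would take if the CRA never
halted depend on $A$ and on the random $B$'s and $R$'s, but not on the primes. By
Theorem~\ref{thm:bonus} they all divide $\det A$.

\begin{theorem}
On every input, Algorithm~\ref{alg:det} returns $\det A$ with probability at least
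$1-\epsilon$.
\end{theorem}

\begin{proof}
There are at most $3\kappa+1\le4N$ values of $K$. By Lemma~\ref{lem:cra}(i), the
error probability is at most $4N^22^{-m}\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C=n^\omega\log(1/\epsilon)+n^3\log^2(nL)\sqrt{\log n}$.
\begin{enumerate}[(i)]
\item On every input, steps 1--3 cost $O(C)$.
\item If $\nu(A)\le\kappa$, then step~4 is reached with probability $O(1/\log n)$,
and the expected total cost is $O(C)$.
\item If $A$ is random dense and
$\kappa=\min\big(n,\lceil2\sqrt{\log n}\,\rceil+3\big)$, then the total cost,
averaged over $A$ and over the random choices, is $O(C)$.
\end{enumerate}
\end{theorem}

For a given nonzero $A$ we may take $L=\|A\|+1$, and then $O(C)$ is
\eqref{eq:main}. By Theorem~\ref{thm:mean}, the threshold $i_{max}$ is at least
$\E\nu$. So (i) and (ii) with $\kappa=i_{max}$ give \cite[Thm.~4.2]{DU}, while
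(iii) is an addition to it.

\begin{proof}
(i) A stage solves one system, at cost $O(T)$. Keep each solution with its own
denominator, and let $Y$ be the matrix of numerators. Forming $RY$ costs
$O(\kappa^2nN\log N)$. Its determinant, by fraction-free elimination, and the gcds
cost $O(\kappa^5N^2)$. Both are $O(T)$, because $\kappa^5=O(n)$. At most
$m+3\kappa u$ primes are drawn. The total is
$O(n^\omega m+\kappa T)=O(C)$.

(ii) A singular matrix is dealt with in step~1, so assume that $\det A\ne0$.
Imagine all the $b_i$ and $R_i$ drawn in advance, and put
$\ell_i=\pi_i/\tilde\pi_i$ for $1\le i\le\kappa$. Let $c=|\det A|/K$ for the final
value of $K$, and let $i$ be the last stage of step~2, both defined as if the CRA
never halted. Then $c$ divides $|\det A|/\tilde\pi_i=d_{n-i}\ell_i$. We claim that
\[
c\mid\ell_i^{\,\kappa}.
\]
If $i=\kappa$, this holds because $d_{n-\kappa}=1$. Otherwise stage $i$ did not
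change $K$, so $\tilde\pi_i$ divides
$\lcm(\tilde\pi_1,\dots,\tilde\pi_{i-1})$, which divides $\pi_{i-1}$. This means
that $s_{n-i+1}\mid\ell_i$. Now $d_{n-i}$ is a product of fewer than $\kappa$
nontrivial invariant factors, each dividing $s_{n-i+1}$, and the claim follows.

By Theorem~\ref{thm:bonus},
\[
\E\log c\le\kappa\sum_{j=1}^{\kappa}\E\log\ell_j=O(\kappa^3\log N).
\]
Lemma~\ref{lem:cra}(ii), applied to the final $K$, gives $\E\tau=O(\kappa^3)$.
Step~4 is reached only if $\tau>\kappa u$. Since $u\ge\log^2n$ and
$\kappa^2=O(\log n)$, Markov's inequality bounds the probability of this by
$O(1/\log n)$. Step~4 draws at most $\tau$ primes, so its expected cost is
$O(n^\omega\kappa^3+T)=O(\kappa T)$.

(iii) Singular matrices and those with $\nu\le\kappa$ cost $O(C)$ in expectation,
by (i) and (ii). If $\kappa=n$ there are no others. Otherwise put $j=\kappa+1$.
Then $j(j-3)$ and $(j-1)^2$ are at least $4\log n$. A nonsingular matrix satisfies
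$G_j$, so Theorem~\ref{thm:tail} gives
\[
\PP(\det A\ne0\text{ and }\nu>\kappa)\le\frac2{n^2}+\frac{1+\log n}{n^2}=O(1/n).
\]
On any input step~4 draws at most $N$ primes, and so costs
$O(n^\omega N+T)=O(nT)$. These matrices therefore add only $O(T)$ to the average
cost of that step.
\end{proof}

\section{Conclusions}

The complexity theorem of \cite{DU} follows from two facts. A redundant row must
fall into a prescribed subspace, and each random vector of the bonus can lose a
prime power only by satisfying a linear congruence. No rank distributions or
diagonalization modulo prime powers are needed, and neither is a second
computation of the bonus. We have not shown that the true average obeys
\eqref{eq:main} with the smaller threshold $i_{max}$, which \cite{DU} does not claim
either, and we have not considered its sparse variant.

\end{document}
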